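# A Short Proof of the Variance Bound for Randomized Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahalé's randomized dimension reduction algorithm estimates the mean of a function of $d$ independent random variables, redrawing only a random number of leading arguments at each iteration. His main theorem bounds the variance of the estimator for any number of iterations, and shows that the bound is asymptotically exact. We give a short proof of this theorem under the original hypotheses. It examines a single iteration and solves a first-order scalar recursion, without calculating or summing any autocovariances. The same recursion gives the exact variance of both the randomized and the deterministic algorithm.

*Keywords:* dimension reduction; variance reduction; martingale differences; Monte Carlo methods

## 1 Introduction

The length of a queue at closing time and the volatility of an index at a future date are both functions of a long sequence of random inputs. Typically a few of these inputs have a large effect on the outcome, and the others have very little. Standard Monte Carlo simulation nevertheless pays for all of them in every sample. The randomized dimension reduction algorithm of Kahalé (2020) avoids most of this cost. To estimate $E(f(U))$, where $U=(U_1,\dots,U_d)$ has independent components, it redraws the first components often and the last ones rarely. Under suitable conditions, this lowers the cost of achieving variance $\epsilon^2$ from order $d\epsilon^{-2}$ to order $d+\epsilon^{-2}$.

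This paper gives a simpler proof of the result on which that gain rests (Kahalé 2020, Theorem 2.1). The theorem says that $n$ times the variance after $n$ iterations is at most an explicit constant $\sigma^2$, and tends to $\sigma^2$.

The original proof finds the covariance of any two samples by conditioning on the largest number of components redrawn between them and applying a variant of an identity of Sobol (2001). It then sums over all lags, using a lemma on stationary Markov chains. We know of no other published proof. Kahalé (2023) quotes the bound in an application to Gaussian vectors. For $d=2$, the algorithm is close to the splitting technique (Asmussen and Glynn 2007, Section V.5). Deterministic schemes that reuse components are analysed, by counting pairs of samples, in (Kahalé 2020, Theorem 5.1) and (Dick, Ebert, Herrmann, Kritzer and Longo 2023, Theorem 5).

Two known ideas enter our proof. The first is Doob's decomposition of a function of independent variables into martingale differences, familiar from the proof of the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Section 3.1). The second is that such differences diagonalize a mixture of nested averaging operators. Bendikov, Grigor'yan, Pittet and Woess (2014) develop this principle for Markov chains on ultrametric spaces.

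We write the centred function as a sum of martingale differences $h_0,\dots,h_{d-1}$, and follow the covariance between the *running sum* of the samples and the *current value* of $h_i$. An iteration that keeps component $i+1$ preserves the covariance accumulated so far, and an iteration that redraws it erases that covariance. In both cases the new sample adds a fixed amount $\delta_i\ge0$. If component $i+1$ is redrawn with probability $q_i$, the covariance therefore evolves by the map $b\mapsto(1-q_i)b+\delta_i$, and increases to $\delta_i/q_i$. The theorem follows by expanding one square.

This argument has two advantages:

1. It replaces the four steps of the original proof by one recursion. Its only tools are Fubini's theorem and the basic properties of conditional expectation.
2. It gives more with no further work. It shows that the normalized variance is monotone in $n$, yields its exact value, and applies also when the redraws are scheduled deterministically.

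§2 recalls the algorithm, proves the theorem and derives its main consequences. §3 treats the deterministic algorithm. §4 compares the proof with the alternatives, and §5 concludes. The proof of the theorem is entirely contained in §2.2. The appendix proves two of its consequences.

## 2 The randomized dimension reduction algorithm

### 2.1 Description of the algorithm

Let $U_1,\dots,U_d$ be independent random variables with values in a measurable space $F$. Let $f:F^d\to\mathbb R$ be measurable, with $E(f(U)^2)<\infty$. Fix real numbers
$$1=q_0\ge q_1\ge\dots\ge q_{d-1}>0.$$
For $k\ge1$, let $U^{(k)}$ be a copy of $U$, and let $N_k$ be a random element of $\{1,\dots,d\}$ with $\mathbb P(N_k>i)=q_i$ for $0\le i\le d-1$. The variables $U^{(1)},N_1,U^{(2)},N_2,\dots$ are independent. The algorithm sets $V^{(1)}=U^{(1)}$ and, for $k\ge1$,
$$
V^{(k+1)}_j=\begin{cases}U^{(k+1)}_j,& j\le N_k,\\ V^{(k)}_j,& j>N_k.\end{cases}
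$$
After $n$ iterations it returns $f_n=S_n/n$, where
$$S_n=f(V^{(1)})+\dots+f(V^{(n)}),\qquad S_0=0.$$

Once the sequence $(N_k)$ is fixed, the $j$-th component of $V^{(n)}$ is the $j$-th component of a fixed one of the copies $U^{(k)}$. So $V^{(n)}$ has the law of $U$, both conditionally on $(N_k)$ and unconditionally. In particular, $f_n$ is unbiased.

### 2.2 Variance analysis

For $0\le i\le d$, let
$$C(i)=\operatorname{Var}\big(E(f(U)\mid U_{i+1},\dots,U_d)\big),$$
so that $C(0)=\operatorname{Var}(f(U))$ and $C(d)=0$. For $0\le i\le d-1$, set
$$\delta_i=C(i)-C(i+1).$$
We have $\delta_i\ge0$ by the tower law, since taking a conditional expectation cannot increase the variance. Following Kahalé (2020), let $\nu^*_0=C(0)$ and $\nu^*_i=2C(i)$ for $1\le i\le d$, and define
$$
\sigma^2=\sum_{i=0}^{d-1}\frac{\nu^*_i-\nu^*_{i+1}}{q_i}=2\sum_{i=0}^{d-1}\frac{\delta_i}{q_i}-C(0).\tag{2.1}
$$
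The two expressions agree because $\nu^*_0=2C(0)-C(0)$ and $q_0=1$.

Theorem 2.1 below is Theorem 2.1 of (Kahalé 2020), with monotonicity added.

**Theorem 2.1.** *The sequence $n\operatorname{Var}(f_n)$, $n\ge1$, is non-decreasing and converges to $\sigma^2$. In particular, $n\operatorname{Var}(f_n)\le\sigma^2$ for every $n\ge1$.*

*Proof.* Subtracting a constant from $f$, we may assume that $E(f(U))=0$. For $u\in F^d$, let
$$g_i(u)=E\big(f(U_1,\dots,U_i,u_{i+1},\dots,u_d)\big),\qquad h_i=g_i-g_{i+1},$$
with $g_i=0$ on the null set where the integrand is not integrable. Null sets play no role, since every $V^{(n)}$ has the law of $U$. We have $g_0=f$, $g_d=0$ and $g_i(U)=E(f(U)\mid U_{i+1},\dots,U_d)$. Thus $g_i(U)$ is square-integrable, so all products below are integrable, and $E(f(U)g_i(U))=C(i)$. Hence
$$
f=\sum_{i=0}^{d-1}h_i,\qquad E\big(f(U)h_i(U)\big)=\delta_i.\tag{2.2}
$$
The function $h_i$ does not depend on its first $i$ arguments. By Fubini's theorem, integrating its $(i+1)$-st argument against the law of $U_{i+1}$ gives $0$ almost everywhere.

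Let $b_{i,n}=E(S_nh_i(V^{(n)}))$, so that $b_{i,1}=\delta_i$. We split $E(S_nh_i(V^{(n+1)}))$ over two events.

- If $N_n\le i$, then $h_i(V^{(n+1)})=h_i(V^{(n)})$. This event has probability $1-q_i$ and is independent of $(S_n,V^{(n)})$. It contributes $(1-q_i)b_{i,n}$.
- If $N_n>i$, then component $i+1$ of $V^{(n+1)}$ is $U^{(n+1)}_{i+1}$. This variable is independent of $(S_n,N_n,V^{(n+1)}_{i+2},\dots,V^{(n+1)}_d)$. Integrating it out shows that this event contributes $0$.

As $S_{n+1}=S_n+f(V^{(n+1)})$, it follows from (2.2) that
$$
b_{i,n+1}=(1-q_i)\,b_{i,n}+\delta_i.\tag{2.3}
$$
Thus $b_{i,n}=\delta_i(1-(1-q_i)^n)/q_i$, which is non-decreasing in $n$ and tends to $\delta_i/q_i$.

Finally, $S_n^2-S_{n-1}^2=2S_nf(V^{(n)})-f(V^{(n)})^2$. Taking expectations and using (2.2) gives
$$
\operatorname{Var}(S_n)-\operatorname{Var}(S_{n-1})=2\sum_{i=0}^{d-1}b_{i,n}-C(0).\tag{2.4}
$$
By (2.1), these increments are non-decreasing and tend to $\sigma^2$. The same is then true of the average of the first $n$ of them, which is $\operatorname{Var}(S_n)/n=n\operatorname{Var}(f_n)$. ∎

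Writing out this average gives the exact variance:
$$
n\operatorname{Var}(f_n)=\sigma^2-\frac2n\sum_{i=0}^{d-1}\delta_i\,\frac{(1-q_i)\big(1-(1-q_i)^n\big)}{q_i^2}.\tag{2.5}
$$

### 2.3 Running time and asymptotic normality

For completeness, we derive from Theorem 2.1 the main performance guarantees of (Kahalé 2020, Corollary 2.1, Proposition 2.3 and Theorem 2.2).

Let $t_i>0$ be the expected cost of an iteration that redraws $i$ components. The first iteration has expected cost $t_d$, and each later one has expected cost $T=E(t_{N_1})$.

**Corollary 2.1.** *For any $\epsilon>0$, the algorithm achieves $\operatorname{Var}(f_n)\le\epsilon^2$ in expected time at most $t_d+T\sigma^2\epsilon^{-2}$.*

*Proof.* Take $n=1+\lfloor\sigma^2\epsilon^{-2}\rfloor$. Then $\operatorname{Var}(f_n)\le\sigma^2/n\le\epsilon^2$, and the expected time is $t_d+(n-1)T$. ∎

Proposition 2.1 below bounds $T\sigma^2$ when $C(i)$ decays polynomially.

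**Proposition 2.1.** *Suppose that $t_i\le c_1i$ for $1\le i\le d$ and $C(i)\le c_2(i+1)^\gamma$ for $0\le i\le d$, where $\gamma<0$. Let $\beta=(1-\gamma)/2$ and $q_i=(i+1)^{-\beta}$. Then*
$$T\sigma^2\le2c_1c_2\max(1,\beta)\Big(\sum_{j=1}^dj^{-\beta}\Big)^2.$$

If $c_1$, $c_2$ and $\gamma$ do not depend on $d$, this bound is $O(1)$ for $\gamma<-1$, $O(\ln^2d)$ for $\gamma=-1$, and $O(d^{\gamma+1})$ for $-1<\gamma<0$. In the first case, Corollary 2.1 gives the running time $O(d+\epsilon^{-2})$ mentioned in §1.

Theorem 2.2 below is a central limit theorem that allows a random number of iterations. The symbol $\Rightarrow$ denotes convergence in distribution.

**Theorem 2.2.** *Let $m(c)$, $c>0$, be positive random integers such that $m(c)/c$ converges in probability to a constant $a\in(0,\infty)$ as $c\to\infty$. Then*
$$\sqrt c\,\big(f_{m(c)}-E(f(U))\big)\Rightarrow N(0,\sigma^2/a).$$

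Taking $m(c)=\lceil c\rceil$ gives $\sqrt n(f_n-E(f(U)))\Rightarrow N(0,\sigma^2)$. Suppose next, as in Kahalé's proof, that the average duration of the first $n$ iterations tends to $T$ almost surely. The number of iterations completed within a time budget $c$ is then almost surely asymptotic to $c/T$. Theorem 2.2 applies with $a=1/T$ and gives the limit $N(0,T\sigma^2)$.

## 3 Deterministic dimension reduction

Suppose now that $(N_k)$ is a deterministic sequence in $\{1,\dots,d\}$, and fix $n$. For $0\le i\le d-1$, divide $\{1,\dots,n\}$ into blocks by cutting between $k$ and $k+1$ whenever $N_k>i$. A block is thus a run of iterations that share one draw of component $i+1$. Let $\ell_{i,1},\dots,\ell_{i,s_i}$ be the lengths of the blocks.

Kahalé (2020) obtains the following formula by a separate counting argument, in the proof of his Theorem 5.1. Here it comes from the same recursion as Theorem 2.1.

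**Proposition 3.1.** *For any deterministic sequence $(N_k)$ and any $n\ge1$,*
$$\operatorname{Var}(f_n)=\frac1{n^2}\sum_{i=0}^{d-1}\delta_i\sum_{j=1}^{s_i}\ell_{i,j}^2.$$

*Proof.* The derivation of (2.3) and (2.4) did not require the $N_k$'s to have a common law. So (2.4) still holds, and (2.3) becomes
$$b_{i,k+1}=\mathbf 1\{N_k\le i\}\,b_{i,k}+\delta_i.$$
Along a block of length $\ell$, the values of $b_{i,k}$ are therefore $\delta_i,2\delta_i,\dots,\ell\delta_i$. Since $C(0)=\sum_i\delta_i$, summing (2.4) gives
$$\operatorname{Var}(S_n)=\sum_{i=0}^{d-1}\sum_{k=1}^n(2b_{i,k}-\delta_i).$$
A block of length $\ell$ contributes $\delta_i(1+3+\dots+(2\ell-1))=\delta_i\ell^2$ to the inner sum. ∎

The two variance estimates behind (Kahalé 2020, Theorem 5.1) follow as they do there. First, the Cauchy–Schwarz inequality gives $\operatorname{Var}(f_n)\ge\sum_i\delta_i/s_i$. Second, suppose that $N_k>i$ exactly when $k$ is a multiple of a positive integer $\mu_i$. Then every block has length $\mu_i$, except that the last may be shorter. Hence $n\operatorname{Var}(f_n)\le\sum_i\delta_i\mu_i$, with equality in the limit.

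## 4 Comparison with other proofs

The original proof of Theorem 2.1 (Kahalé 2020, Appendices A and B) has four steps.

1. It shows, by conditional independence, that $C(i)$ is the covariance of $f$ at two copies of $U$ that share their last $d-i$ components and are otherwise independent.
2. For all $m<k$, it finds the law of $\max_{m\le j<k}N_j$ and the joint law of $(V^{(m)},V^{(k)})$ given this maximum. This yields the autocovariance at every lag.
3. It sums the resulting double series, and brings it to the form (2.1) by summation by parts.
4. It proves and applies a lemma on stationary Markov chains with non-negative summable autocovariances, in which the limit is taken by dominated convergence.

None of these steps appears in §2.2. In their place we need the functions $h_i$ and the two cases leading to (2.3). Both proofs are elementary, and both use the monotonicity of $C$. The saving has two sources. The running sum carries the whole past, so only one transition has to be examined. Moreover, $h_i$ responds only to the event $\{N_n>i\}$, so the $d$ recursions are uncoupled, and each term $\delta_i/q_i$ of (2.1) arises directly as a fixed point.

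A spectral proof is also possible. The two cases in §2.2 amount to saying that $h_i$ is an eigenfunction of the transition operator of $(V^{(k)})$, with eigenvalue $1-q_i$. This is the analogue of the spectral resolution in (Bendikov et al. 2014, Section 2.2). One could combine it with the spectral formula for the variance of a reversible chain (Kipnis and Varadhan 1986, Geyer 1992). That route needs, in addition, the Markov property, the orthogonality of the $h_i$'s, and the summation over lags on which the spectral formula rests. Identity (2.4) makes all three unnecessary. It also applies in §3, where the chain is not time-homogeneous.

## 5 Conclusion

The variance theorem for randomized dimension reduction follows from the scalar recursion (2.3) and the expansion of a square. The argument needs only that $f(U)$ be square-integrable, and it treats the randomized and deterministic algorithms alike. Formula (2.5) shows in addition that, for fixed $f$ and $q_0,\dots,q_{d-1}$, the gap between $n\operatorname{Var}(f_n)$ and its limit is $O(1/n)$. We have not revisited the optimization of the $q_i$'s, the comparison with multilevel methods, or the applications in (Kahalé 2020).

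## Appendix A. Proof of Proposition 2.1

Let $H=\sum_{j=1}^dj^{-\beta}$. Then $T\le c_1E(N_1)=c_1\sum_{i=0}^{d-1}q_i=c_1H$. By (2.1), and since $C(d)=0$,
$$
\sigma^2\le2\sum_{i=0}^{d-1}\big(C(i)-C(i+1)\big)(i+1)^\beta=2\sum_{i=0}^{d-1}C(i)\big((i+1)^\beta-i^\beta\big).
$$
For $0\le x\le1$, we have $1-x^\beta\le\max(1,\beta)(1-x)$. Taking $x=i/(i+1)$ gives
$$(i+1)^\beta-i^\beta\le\max(1,\beta)(i+1)^{\beta-1}.$$
As $\gamma+\beta-1=-\beta$, it follows that $\sigma^2\le2c_2\max(1,\beta)H$. Multiplying the bounds on $T$ and $\sigma^2$ gives the result. ∎

## Appendix B. Proof of Theorem 2.2

Kahalé (2020) uses a functional central limit theorem for mixing sequences. We use instead the classical regenerative method (Smith 1955), together with the following result (Anscombe 1952, Rényi 1957).

**Theorem B.1.** *Let $Y_1,Y_2,\dots$ be i.i.d., centred and square-integrable. Let $K(c)$ be positive random integers such that $K(c)/c$ converges in probability to a constant $\theta\in(0,\infty)$ as $c\to\infty$. Then*
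$$c^{-1/2}(Y_1+\dots+Y_{K(c)})\Rightarrow N\big(0,\theta E(Y_1^2)\big).$$

Assume that $E(f(U))=0$, and let $r=q_{d-1}=\mathbb P(N_k=d)$. Let $\kappa_1<\kappa_2<\cdots$ be the indices $k$ with $N_k=d$, and set $\kappa_0=0$. Call $\{\kappa_{j-1}+1,\dots,\kappa_j\}$ the $j$-th cycle. The cycles cut the i.i.d. sequence $(U^{(k)},N_k)$ into i.i.d. pieces. Each cycle starts with a complete redraw, so its vectors $V^{(k)}$ are a fixed function of its own piece.

Let $Y_j$ and $Z_j$ be the sums of $f(V^{(k)})$ and of $|f(V^{(k)})|$ over the $j$-th cycle. The pairs $(Y_j,Z_j)$ are i.i.d. Each $V^{(k)}$ has the law of $U$ given $(N_k)$, and $\kappa_1$ is geometric. Hence, by the Cauchy–Schwarz inequality,
$$E(Z_1^2)\le C(0)E(\kappa_1^2)<\infty,$$
and $E(Y_1)=0$.

Iteration $n$ belongs to the cycle with index $K_n=1+\#\{k<n:N_k=d\}\le n$. Write
$$
Y_1+\dots+Y_{K_n}=S_n+R_n,\tag{B.1}
$$
where $R_n$ is the sum of $f(V^{(k)})$ over the indices $k>n$ of that cycle. The number of such indices has the law of $\kappa_1-1$. Conditioning on $(N_k)$ again gives $E(R_n^2)\le C(0)E(\kappa_1^2)$.

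We first identify $E(Y_1^2)$. The event $\{K_n\ge j\}=\{\kappa_{j-1}<n\}$ depends only on the first $j-1$ cycles. So the variables $Y_j\mathbf 1\{K_n\ge j\}$, $1\le j\le n$, are orthogonal, with second moments $\mathbb P(K_n\ge j)E(Y_1^2)$. This gives Wald's second identity
$$E\big((S_n+R_n)^2\big)=E(K_n)E(Y_1^2)=\big(1+(n-1)r\big)E(Y_1^2).$$
Divide by $n$ and let $n\to\infty$. As $E(R_n^2)$ is bounded, Theorem 2.1 shows that $rE(Y_1^2)=\sigma^2$.

By the strong law of large numbers, $K_n/n\to r$ almost surely. Since $E(Z_1^2)<\infty$, the Borel–Cantelli lemma shows that $|R_n|\le\max_{j\le n}Z_j=o(\sqrt n)$ almost surely. Because $m(c)/c\to a$ in probability, it follows that $K_{m(c)}/c\to ar$ and $R_{m(c)}/\sqrt c\to0$ in probability. By (B.1) and Theorem B.1,
$$S_{m(c)}/\sqrt c\Rightarrow N(0,a\sigma^2).$$
Multiplying by $c/m(c)$, which tends to $1/a$ in probability, proves the theorem. ∎
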